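# On the Extensive Entropies That Are Safe for Blind Source Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pham, Vrins, and Verleysen showed that, for every finite positive exponent other than 1, Rényi's entropy fails to separate some sources. We determine which entropies never fail, among those that respect majorization and scaling and are superadditive on independent pairs, with equality for copies and for Gaussian coordinates. On densities with Gaussian tails, every such entropy is a minimum of mixtures of Rényi entropies. For deflation, for simultaneous separation, and for identically distributed sources, we give a necessary and sufficient condition on the mixing measures for the sources to be global optima. The deflation condition is equivalent to the entropy power inequality. If the exponents are bounded away from 0 and ∞, the results extend to all sources meeting mild integrability conditions, and no mixture is a global optimum. In particular, choosing the exponent from the output, by minimizing a normalized Rényi entropy over a compact set of positive exponents, gives a contrast if and only if this set is an interval containing 1. A fixed finite exponent gives a contrast for strongly super-Gaussian sources if it is at least 1, and for strongly sub-Gaussian sources if it is at most 1.**

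***Index Terms*—Blind source separation (BSS), contrast function, entropy power inequality, majorization, Rényi's entropy, Young's inequality.**

## I. Introduction

In blind source separation (BSS), one observes $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is an unknown invertible $K\times K$ matrix and $\mathbf S=[S_1,\dots,S_K]^T$ has independent components, at most one of them Gaussian. The task is to find $\mathbf B$ such that $\mathbf{BX}$ equals $\mathbf S$ up to order and scale. This can be done by minimizing Shannon's entropy of the outputs, and the guarantee comes from the entropy power inequality (EPI) [1]–[3]. Rényi's entropy $H_r$ was proposed as a substitute [4], [5]. However, Pham, Vrins, and Verleysen [6] proved that, for every finite $r\notin\{0,1\}$, there are sources at which the resulting criterion is not even locally optimal.

Their paper leaves three questions. Is there a generalized EPI, which would make other entropies safe? Can the exponent be chosen from the data, although the outputs used to choose it may still be mixtures? Is there a rule relating a good exponent to the sub- or super-Gaussian nature of the sources?

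We answer these questions by classifying the safe entropies within an axiomatically defined family, which contains all of Rényi's entropies of positive order. The answer is governed by the maps that shrink $1-1/r$ by a constant factor: an entropy is safe exactly when the set of measures representing it is stable under these maps, in a sense that depends on the separation scheme. The exponents 0 and 1 singled out in [6] are their two fixed points.

Section II introduces the criteria and the axioms. Section III finds all entropies satisfying the axioms on densities with Gaussian tails. Section IV decides which of them separate sources and contains the main result, Theorem 2. Section V treats specific entropies and densities, and Section VI compares the results with earlier work. As in [6], the criteria are taken in their exact form, without estimation error.

## II. Entropy-Based Criteria for BSS

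Let $F$ be a functional of the law of a random variable, with $F(aX)=F(X)+\log|a|$. Write $\mathbf W=\mathbf{BA}$, with rows $\mathbf w_i$. Each of the following schemes requires an inequality.

- *Deflation.* For unit-variance sources and $\|\mathbf w\|=1$,
$$F(\mathbf{wS})\ge\min_jF(S_j).\tag{1}$$
- *Simultaneous separation.* For invertible $\mathbf W$,
$$\sum_iF(\mathbf w_i\mathbf S)-\log|\det\mathbf W|\ge\sum_jF(S_j).\tag{2}$$
- *Identically distributed sources*, as in blind deconvolution with a finite global filter. For $\|\mathbf w\|=1$,
$$F(\mathbf{wS})\ge F(S_1).\tag{3}$$

We call $F$ *safe* for a scheme if the inequality holds for every $K$ and all independent admissible sources, at most one of them Gaussian. Admissibility is defined at the end of Section III. We say that $F$ *gives a contrast* if, moreover, equality requires $\mathbf w$, or each $\mathbf w_i$, to have a single nonzero entry.

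Let $G$ be a standard Gaussian vector of the appropriate dimension, $\gamma$ its density, and $\gamma_\Sigma$ the centered Gaussian density with covariance $\Sigma$. We state the axioms on the class $\mathcal G$ of random vectors, of any dimension $d$, with *Gaussian tails*. This means that, for some positive definite $\Sigma$ and every $\eta\in(0,1)$, there is a constant $C$ with
$$C^{-1}\gamma_{(1-\eta)\Sigma}\le p_X\le C\gamma_{(1+\eta)\Sigma}.\tag{4}$$
The class is stable under invertible affine maps, independent pairs, independent sums, and finite mixtures of translates of a density.

For vectors of equal dimension, write $X\prec Y$ if $\int\min(p_X,t)\ge\int\min(p_Y,t)$ for all $t>0$. This is the majorization order, and it says that $X$ is more spread out than $Y$. We call $F:\mathcal G\to\mathbb R$ an *extensive entropy* if:

- **(A1)** $X\prec Y$ implies $F(X)\ge F(Y)$.
- **(A2)** $F(aX)=F(X)+d\log a$ for $a>0$, and $F(G)=0$.
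- **(A3)** $F(X,Y)\ge F(X)+F(Y)$ for independent $X$ and $Y$, with equality if $Y$ is a copy of $X$ or is standard Gaussian.

Axiom (A3) is weaker than the usual additivity axiom. None of the axioms concerns sums of random variables.

Rényi's entropy is $H_r(X)=(1-r)^{-1}\log\int p_X^r$, with the usual limits at $r=1$ and $r=\infty$. Define the *profile* of $X$ by
$$\Delta_X(r)=H_r(X)-H_r(G)=H_r(X)-\frac d2\Big(\log2\pi+\frac{\log r}{r-1}\Big).\tag{5}$$
For $X\in\mathcal G$, the bounds (4) give $\Delta_X(r)\to\frac12\log\det\Sigma$ as $r\to0$. We take this limit as $\Delta_X(0)$, a renormalized Hartley entropy. Then $\Delta_X\in C[0,\infty]$. Profiles add over independent pairs, and $X\mapsto\Delta_X(r)$ is an extensive entropy for each $r$.

Finally, for $0<\lambda\le1$, define a continuous map of $[0,\infty]$ into itself by
$$T_\lambda r=\frac r{\lambda+(1-\lambda)r},\qquad\text{that is,}\qquad1-\frac1{T_\lambda r}=\lambda\Big(1-\frac1r\Big).\tag{6}$$
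We have $T_\lambda T_{\lambda'}=T_{\lambda\lambda'}$, and $T_\lambda r$ lies between 1 and $r$. The image of a measure $\mu$ is written $T_\lambda\mu$. In weighted sums, terms of zero weight are omitted.

## III. General Form of an Extensive Entropy

### A. Two Facts on Profiles

The following lemmas are proved in the Appendix. The first says that profiles govern majorization of large samples. Here $X^n$ denotes the vector formed by $n$ independent copies of $X$.

*Lemma 1:* Let $X,Y\in\mathcal G$ have the same dimension. If $\Delta_X>\Delta_Y$ on $[0,\infty]$, then $X^n\prec Y^n$ for all large $n$.

The second describes nearly Gaussian scalar sources. With $u=1-1/r$ and $0<b<1$, put
$$\chi_b(r)=\frac{1-(1-bu)^{-1/2}}u=-\frac12\int_0^b(1-cu)^{-3/2}\,dc,\qquad\chi_b(0)=0.$$
Let $\mathcal V\subset C[0,\infty]$ be the linear span of these functions. For $\phi=\sum_kc_k\chi_{b_k}$ with distinct $b_k$, and small $\epsilon>0$, let $S^{\epsilon,\phi}$ have density
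$$\gamma+\epsilon\sum_kc_k(\gamma_{1-b_k}-\gamma).$$
The ratio of this density to $\gamma$ lies between two positive constants. Hence $S^{\epsilon,\phi}\in\mathcal G$, and it is non-Gaussian if $\phi\ne0$.

*Lemma 2:* The space $\mathcal V+\mathbb R$ is dense in $C[0,\infty]$. If $\phi_1,\dots,\phi_K\in\mathcal V$, the $S_j=S^{\epsilon,\phi_j}$ are independent, and $\|\mathbf w\|=1$, then, uniformly on $[0,\infty]$,
$$\Delta_{\mathbf{wS}}=\epsilon\sum_jw_j^2\,\phi_j\circ T_{w_j^2}+O(\epsilon^2).\tag{7}$$

### B. Representation

Let $F$ be an extensive entropy. By (A3), $F(X^{2^k})=2^kF(X)$ and $F(X^n)\ge nF(X)$. For $2^k>n$, (A3) also gives $2^kF(X)\ge F(X^n)+(2^k-n)F(X)$. Thus $F(X^n)=nF(X)$ for all $n$.

Next,
$$\Delta_X\ge\Delta_Y\quad\Longrightarrow\quad F(X)\ge F(Y).\tag{8}$$
Indeed, appending standard Gaussian coordinates changes neither $F$ nor the profile, so we may assume equal dimensions. For $a>1$, Lemma 1 and (A1) give $nF(aX)\ge nF(Y)$ for large $n$. Now let $a\downarrow1$.

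For $\phi\in C[0,\infty]$, define
$$m(\phi)=\sup\{F(X)/n:\ X\in\mathcal G,\ n\ge1,\ \Delta_X\le n\phi\}.$$
By (8), $m(\Delta_X)=F(X)$. Comparison with scaled Gaussians gives $\min\phi\le m(\phi)\le\max\phi$. The functional $m$ is monotone, and $m(\phi+c)=m(\phi)+c$ by (A2). It is therefore 1-Lipschitz for the uniform norm.

If $\Delta_X\le n\phi$ and $\Delta_Y\le k\psi$, the independent pair $(X^k,Y^n)$ has profile at most $nk(\phi+\psi)$. So (A3) gives $m(\phi+\psi)\ge m(\phi)+m(\psi)$. Replacing $X$ by $X^k$ and $n$ by $nl$ gives $m(t\phi)\ge t\,m(\phi)$ for $t=k/l$. Applying this also to $1/t$, and using continuity, we get $m(t\phi)=t\,m(\phi)$ for all $t\ge0$.

By the Hahn–Banach theorem, $m$ is the pointwise minimum of the linear functionals dominating it. These are positive and take the value 1 at the constant 1. By the Riesz theorem, they form the set of probability measures
$$\mathcal M=\Big\{\mu:\ \int\phi\,d\mu\ge m(\phi)\ \text{for all }\phi\in C[0,\infty]\Big\}.\tag{9}$$

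Conversely, let $\mathcal M'$ be any nonempty, convex, weakly closed set of probability measures on $[0,\infty]$, and put $m'(\phi)=\min_{\mu\in\mathcal M'}\int\phi\,d\mu$. Then $X\mapsto m'(\Delta_X)$ satisfies (A1)–(A3). If this functional equals $F$, Lemma 2 gives
$$m'(\phi)=\lim_{\epsilon\downarrow0}F(S^{\epsilon,\phi})/\epsilon=m(\phi),\qquad\phi\in\mathcal V.$$
Then $m'=m$ by density, and $\mathcal M'=\mathcal M$ by the separation theorem. We have obtained the following.

***Theorem 1:*** The extensive entropies on $\mathcal G$ are exactly the functionals
$$F(X)=\min_{\mu\in\mathcal M}\int\Delta_X(r)\,d\mu(r),\tag{10}$$
where $\mathcal M$ is a nonempty, convex, weakly closed set of probability measures on $[0,\infty]$. The set $\mathcal M$ is unique.

Formula (10) usually makes sense far beyond $\mathcal G$. Let $I=[r_-,r_+]$ be the smallest closed interval containing 1 and the supports of all $\mu\in\mathcal M$. If $r_->0$, call a scalar variable *admissible* if it has

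- finite variance and a finite absolute moment of some order $k>1/r_--1$ (the variance suffices when $r_->1/3$), and
- a density in $L^q$ for some $q>1$ with $q\ge r_+$.

By Hölder's inequality, a moment of order $k$ makes $\int p^r$ finite for $1/(k+1)<r<1$. The profile is thus finite and continuous on $I$, and we define $F$ by (10). If $r_-=0$, the admissible variables are the scalar members of $\mathcal G$. In both cases, the admissible class contains the scalar members of $\mathcal G$ and is stable under nonzero scalings and independent sums. We call $F$ *regular* if $0<r_-\le r_+<\infty$.

## IV. On Global Optima of the Criteria

We show that (1), (2), and (3) correspond, respectively, to the conditions
$$T_\lambda\mu\in\mathcal M,\tag{C1}$$
$$\sum_i\lambda_i\,T_{\lambda_i}\mu_i\in\mathcal M,\tag{C2}$$
$$\sum_i\lambda_i\,T_{\lambda_i}\mu\in\mathcal M.\tag{C3}$$
They are required for all $\mu,\mu_i\in\mathcal M$, all $\lambda\in(0,1]$, and all finite probability vectors $(\lambda_i)$. By convexity, (C1) implies (C2), which implies (C3).

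### A. Sufficiency

We use the sharp Young inequality and its reverse [7], [8], in the entropic form of [9]. For independent admissible $X,Y$, for $0<\lambda<1$, and for $r\in I\cap(0,\infty)$,
$$\Delta_{\sqrt\lambda X+\sqrt{1-\lambda}Y}(r)\ge\lambda\Delta_X(T_\lambda r)+(1-\lambda)\Delta_Y(T_{1-\lambda}r).\tag{11}$$
The exponents satisfy Young's relation $1/T_\lambda r+1/T_{1-\lambda}r=1+1/r$. No constant appears because standard Gaussians are extremal. Equality forces both $X$ and $Y$ to be Gaussian: see [10, Theorem 3] for $r\ne1$, and [11] for $r=1$, where (11) is the Shannon–Stam inequality. By continuity, (11) holds on all of $I$.

*Lemma 3:* Let $S_1,\dots,S_K$ be independent and admissible. Let $(\lambda_j)$ be a probability vector with $\lambda_j=0$ whenever $w_j=0$. For $r\in I$,
$$\Delta_{\mathbf{wS}}(r)\ge\sum_j\lambda_j\Delta_{S_j}(T_{\lambda_j}r)+\frac12\sum_j\lambda_j\log\frac{w_j^2}{\lambda_j}.\tag{12}$$
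The inequality is strict if $0<r<\infty$, at least two $w_j$ are nonzero, and at most one source is Gaussian.

*Proof:* First suppose that $\lambda_j>0$ whenever $w_j\ne0$. Apply (11) inductively to the variables $w_jS_j/\sqrt{\lambda_j}$, using $T_\lambda T_{\lambda'}=T_{\lambda\lambda'}$. Splitting off a non-Gaussian term first gives strictness.

For the remaining terms, it suffices to show that adding an independent nonconstant $Z$ to $X$ strictly increases $H_r$ when $0<r<\infty$. Since $p_{X+Z}(x)=E[p_X(x-Z)]$, Jensen's inequality for $t^r$ or $t\log t$ shows that $H_r$ does not decrease. Equality would make two distinct translates of $p_X$ coincide, which is impossible for a density. The endpoint exponents follow by continuity. □

*1) Deflation Approach:* Assume (C1). Integrate (12) against a measure attaining the minimum in (10) for $\mathbf{wS}$. This gives
$$F(\mathbf{wS})\ge\sum_j\lambda_jF(S_j)+\frac12\sum_j\lambda_j\log\frac{w_j^2}{\lambda_j}.$$
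The choice $\lambda_j=w_j^2$ proves (1). The choice $\mathbf w=[1,1]$, with $\lambda_j$ proportional to $e^{2F(S_j)}$, proves the EPI
$$e^{2F(S_1+S_2)}\ge e^{2F(S_1)}+e^{2F(S_2)}.\tag{13}$$

*2) Simultaneous Approach:* Assume (C2). The EPI may now fail, so the weights must be chosen jointly for all outputs. We claim that every invertible $\mathbf W$ admits a doubly stochastic matrix $(\lambda_{ij})$, vanishing wherever $\mathbf W$ does, such that
$$\frac12\sum_{i,j}\lambda_{ij}\log\frac{w_{ij}^2}{\lambda_{ij}}\ge\log|\det\mathbf W|.\tag{14}$$

If no entry of $\mathbf W$ vanishes, Sinkhorn's theorem [12] provides positive $a_i,b_j$ such that $\lambda_{ij}=(a_iw_{ij}b_j)^2$ is doubly stochastic. The left side of (14) is then $-\sum_i\log a_i-\sum_j\log b_j$. The matrix $(a_iw_{ij}b_j)$ has unit rows, so its determinant has modulus at most 1 by Hadamard's inequality. This is (14).

In general, approximate $\mathbf W$ by such matrices and extract a convergent subsequence of the weights. The function $\lambda\log(w^2/\lambda)$, set to 0 when $\lambda=0$ and to $-\infty$ when $w=0<\lambda$, is upper semicontinuous. Hence (14) holds in the limit, and it forces $\lambda_{ij}=0$ wherever $w_{ij}=0$.

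Let $\mu_i$ attain the minimum for the $i$th output, and put $\nu_j=\sum_i\lambda_{ij}T_{\lambda_{ij}}\mu_i$. Apply (12) to each row, integrate, and add:
$$\sum_iF(\mathbf w_i\mathbf S)\ge\sum_j\int\Delta_{S_j}\,d\nu_j+\log|\det\mathbf W|.$$
Each column of $(\lambda_{ij})$ is a probability vector, so $\nu_j\in\mathcal M$ by (C2). This proves (2).

*3) Identically Distributed Sources:* Assume (C3). Take $\lambda_j=w_j^2$, and let $\mu$ attain the minimum for $\mathbf{wS}$. Then (12) gives
$$F(\mathbf{wS})\ge\int\Delta_{S_1}\,d\Big(\sum_j\lambda_jT_{\lambda_j}\mu\Big)\ge F(S_1).$$

If $F$ is regular, (12) is strict throughout $I$ for any row with two nonzero entries. In each of the three cases, equality is then impossible at a mixing point.

### B. Necessity

Only scalar sources in $\mathcal G$ are needed here.

*1) Deflation Approach:* Suppose that $F$ is safe for deflation, and write $N=e^{2F}$. We first derive the EPI for independent scalar $X,Y\in\mathcal G$. The idea is that rare outliers adjust the variance at almost no cost in entropy.

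Choose $\kappa$ with $\kappa N(X)>\operatorname{var}X$ and $\kappa N(Y)>\operatorname{var}Y$. Take two-valued variables $U,V$, independent of each other and of $(X,Y)$, each equal to zero with probability $1-\eta$. Choose their other values so that
$$\operatorname{var}(X+U)=\kappa N(X),\qquad\operatorname{var}(Y+V)=\kappa N(Y).$$
Both $X+U$ and $Y+V$ lie in $\mathcal G$, and they are non-Gaussian by Cramér's decomposition theorem. Convolution does not decrease profiles, so both satisfy $N/\operatorname{var}\ge1/\kappa$. By (1), so does their sum. With $D=U+V$, this reads
$$N(X+Y+D)\ge N(X)+N(Y).$$

For $r>0$, we have $H_r(X+Y+D)\le H_r(X+Y)+H_r(D)$, where $H_r(D)$ is the discrete Rényi entropy. This follows from the subadditivity of $t^r$ for $r<1$, its superadditivity for $r>1$, and limits at 1 and $\infty$. Moreover, $H_r(D)\le\log4$, and $H_r(D)\to0$ as $\eta\to0$. At $r=0$, adding $D$ leaves the profile unchanged. Integrating against a measure that is optimal for $X+Y$ gives, by dominated convergence,
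$$\limsup_{\eta\to0}F(X+Y+D)\le F(X+Y).$$
Thus (13) holds on $\mathcal G$.

From (13) and the arithmetic–geometric mean inequality,
$$F(\sqrt\lambda X+\sqrt{1-\lambda}\,G)\ge\lambda F(X).$$
Take $X=S^{\epsilon,\phi}$, use (7), divide by $\lambda\epsilon$, and let $\epsilon\downarrow0$. We obtain $m(\phi\circ T_\lambda)\ge m(\phi)$ for $\phi\in\mathcal V$. Adding a constant to $\phi$ preserves this inequality, so by density it holds on $C[0,\infty]$. For $\mu\in\mathcal M$, it follows that $\int\phi\,d(T_\lambda\mu)\ge m(\phi)$ for all $\phi$. By (9), this is (C1).

*2) Simultaneous Approach:* Apply (2) to an orthogonal $\mathbf W$ and the sources $S^{\epsilon,\phi_j}$, with nonzero $\phi_j\in\mathcal V$. The terms of order $\epsilon$ give
$$\sum_im\Big(\sum_jw_{ij}^2\,\phi_j\circ T_{w_{ij}^2}\Big)\ge\sum_jm(\phi_j).$$
Adding constants to the $\phi_j$ changes both sides equally. By density, the inequality holds for all continuous $\phi_j$.

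Take $\phi_1=\phi$ and $\phi_j=0$ for $j>1$, and let the first column of $\mathbf W$ be $(\sqrt{\lambda_i})$. For any $\mu_i\in\mathcal M$,
$$\int\phi\,d\Big(\sum_i\lambda_iT_{\lambda_i}\mu_i\Big)\ge\sum_i\lambda_i\,m(\phi\circ T_{\lambda_i})\ge m(\phi).$$
By (9), this is (C2).

*3) Identically Distributed Sources:* Apply (3) to copies of $S^{\epsilon,\phi}$, with $w_j=\sqrt{\lambda_j}$. The same passage to the limit gives $m(\sum_j\lambda_j\phi\circ T_{\lambda_j})\ge m(\phi)$ for all continuous $\phi$. By (9), this implies (C3).

Together, these arguments prove the main result.

***Theorem 2:*** Let $F$ be an extensive entropy, represented by $\mathcal M$.

1. $F$ is safe for deflation if and only if (C1) holds, and if and only if $F$ satisfies the EPI (13) for all independent admissible variables.
2. $F$ is safe for simultaneous separation if and only if (C2) holds.
3. $F$ is safe for identically distributed sources if and only if (C3) holds.

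If $F$ is regular and safe for a scheme, it gives a contrast for that scheme. If $F$ is not safe, it already fails on sources with Gaussian tails.

## V. Results for Specific Entropies and Source Densities

### A. Additive Entropies

Suppose that equality always holds in (A3). Then $m(\Delta_X+\Delta_Y)=m(\Delta_X)+m(\Delta_Y)$. By Lemma 2, $m$ is additive on a dense subspace, hence linear, and $\mathcal M$ consists of a single measure $\mu$.

Condition (C3) with $n$ equal weights says that $T_{1/n}\mu=\mu$. Since $T_{1/n}r\to1$ for every $r>0$, the measure $\mu$ is carried by $\{0,1\}$. Conversely, any such measure satisfies (C1).

*Corollary 1:* An additive extensive entropy is safe for one of the three schemes if and only if
$$F(X)=\theta\Delta_X(1)+(1-\theta)\Delta_X(0),\qquad0\le\theta\le1.$$
It is then safe for all three.

Thus the failure found in [6] cannot be repaired by averaging over positive exponents with fixed weights. It can be repaired by letting the exponent depend on the output.

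### B. Exponent Chosen From the Output

For a nonempty compact set $\mathcal R\subset(0,\infty)$, let
$$F_{\mathcal R}(Y)=\min_{s\in\mathcal R}\,[H_s(Y)-H_s(G)].$$
Using this criterion amounts to optimizing jointly over $\mathbf B$ and one exponent per output. It is regular, and $\mathcal M$ consists of all probability measures on $\mathcal R$.

If $\mathcal R$ is an interval containing 1, then (C1) holds. Conversely, (C3) applied to the point mass at $r\in\mathcal R$ gives $T_\lambda r\in\mathcal R$ for all $\lambda$. So $\mathcal R$ contains the segment joining 1 to each of its points. Theorem 2 and Lemma 3 now give the following.

***Theorem 3:*** In each of the three schemes, $F_{\mathcal R}$ gives a contrast if and only if $\mathcal R$ is an interval containing 1. In particular, for $0<r<\infty$, let
$$N_r^*(X)=\min_{s\text{ between }1\text{ and }r}\ \frac{e^{2H_s(X)}}{2\pi\,s^{1/(s-1)}}.$$
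Then, for independent admissible $X$ and $Y$,
$$N_r^*(X+Y)\ge N_r^*(X)+N_r^*(Y),\tag{15}$$
with equality if and only if both are Gaussian.

The guarantee is global, so it does not matter that the exponent is selected from an output that may still be a mixture.

*Remark 1:* At $r=1$, (15) is Shannon's EPI. For a bounded density with bounded support, $2\pi N_r^*(X)/r$ tends to the squared measure of $\{p_X>0\}$ as $r\to0$. Indeed, $s^{1/(1-s)}$ is increasing on $(0,1)$ and equivalent to $s$ at 0, so the minimizing exponent tends to 0. Hence (15) joins the superadditivity of the entropy power to that of the support measure, the two cases from which [6] starts.

*Remark 2:* For $\|\mathbf w\|=1$, smoothing the density of $\mathbf{wS}$ with a fixed Gaussian kernel is the same as smoothing each source. Smoothed sources have bounded densities and remain non-Gaussian if they were so. The smoothed version of $F_{[1,2]}$ therefore gives a contrast for deflation and for orthogonal simultaneous separation of arbitrary unit-variance sources, including discrete ones, if at most one is Gaussian.

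### C. Fixed Exponent

Fix $r\in(0,\infty)$, and let $\mathcal R$ be the segment joining 1 to $r$. Every output satisfies $\Delta_Y(r)\ge F_{\mathcal R}(Y)$. If equality holds for each source, then Rényi's entropy itself inherits (1)–(3), their strictness, and (13) for those sources. It therefore suffices that each source profile attain its minimum over $\mathcal R$ at $r$.

After a translation if necessary, put $V_\pm(z)=-\log p(\pm\sqrt z)$ for $z>0$. We use a version of the definitions of [13] that does not require symmetry.

- The density $p$ is *strongly super-Gaussian* if $V_+$ and $V_-$ are concave. One of them may be identically $+\infty$.
- It is *strongly sub-Gaussian* if $V_+$ and $V_-$ are convex and nondecreasing, with values in $(-\infty,\infty]$ and a common finite limit at 0.

The first class contains the generalized Gaussian densities $Ce^{-|x|^a}$ with $a\le2$, all Gaussian scale mixtures, and the exponential density. The second contains $Ce^{-|x|^a}$ with $a\ge2$, the uniform density, and $C(1-x^2)_+^\alpha$ with $\alpha>0$.

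***Theorem 4:*** Let the sources be independent and admissible, with possibly different laws and at most one Gaussian. Suppose that either

1. all are strongly super-Gaussian and $1\le r<\infty$, or
2. all are strongly sub-Gaussian and $0<r\le1$.

Then $H_r$ gives a contrast for these sources, for deflation and for simultaneous separation, and any two of them satisfy the EPI (13) with $F=H_r$. Neither range of exponents can be enlarged within $(0,\infty)$.

*Proof:* Put $L(s)=\log(\int p^s/\int\gamma^s)$. Then $L(1)=0$, and the profile is $-L(s)/(s-1)$. It is nonincreasing if $L$ is convex, and nondecreasing if $L$ is concave. Up to an affine function, $L(s)$ equals $\log(\sqrt s\int p^s)$.

In the first case,
$$\sqrt s\int p^s=\sum_\pm\int_0^\infty\exp[-sV_\pm(y^2/s)]\,dy.$$
The function $s\mapsto sV_\pm(y^2/s)$ is the perspective of a concave function, so it is concave. Each integrand is log-convex in $s$, and Hölder's inequality shows that $L$ is convex.

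In the second case, let $v_0$ be the common limit at 0. The functions $z_\pm(t)=\sup\{z:V_\pm(z)\le v_0+t\}$ are finite and concave for $t>0$. Integrating over level sets gives
$$e^{sv_0}\sqrt s\int p^s=\sum_\pm\int_0^\infty e^{-t}\sqrt{s\,z_\pm(t/s)}\,dt.$$
The right side is concave in $s$, so $L$ is concave.

In both cases, the minimum over $\mathcal R$ is attained at $r$. For the last assertion, the proof of [6, Theorem 3] provides a generalized Gaussian counterexample with $a<2$ for every $r<1$, and one with $a>2$ for every $r>1$. □

### D. The Three Conditions Differ

Parametrize $r\in[1,2]$ by $v=2(1-1/r)\in[0,1]$, so that $T_\lambda$ becomes $v\mapsto\lambda v$. Let
$$\beta(v)=\min(6v/5,\ v^{-1/2}).$$
Since $\beta(v)\ge v$, we have $\beta(\lambda v)\le\frac65\lambda\beta(v)$. Also $\beta(\lambda v)\le\lambda^{-1/2}\beta(v)$. Hence $\beta(\lambda v)\le\beta(\lambda)\beta(v)$.

Furthermore, $\sum_i\lambda_i\beta(\lambda_i)\le1$ for every probability vector. If the largest weight is $1-\eta\ge0.9$, the sum is at most $\sqrt{1-\eta}+\frac65\eta^2\le1$. Otherwise it is at most $\frac65\sum_i\lambda_i^2\le\frac65\cdot0.82<1$.

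It follows that $\mathcal M_1=\{\mu:\int\beta\,d\mu\le1\}$ satisfies (C2). It violates (C1), because $\beta(1)=1<\beta(0.9)$.

Likewise, the closed convex set $\mathcal M_2=\{\mu:\int(\beta+\mathbf 1_{v>0})\,d\mu\le1\}$ satisfies (C3). To see that it violates (C2), let $\mu_1$ put mass $1/2$ at $v=1$, and let $\mu_2$ put mass $1/(1+\beta(\eta))$ at $v=\eta$. Put the remaining masses at $v=0$. Both measures belong to $\mathcal M_2$. For the weights $(0.9,0.1)$, the integral of $\beta+\mathbf 1_{v>0}$ against the measure in (C2) tends to $0.45(1+\beta(0.9))+0.1>1$ as $\eta\to0$.

## VI. Discussion and Comparison With Earlier Work

The EPI fails for Rényi's entropy with a fixed finite exponent $r\notin\{0,1\}$ [6], [14]. The known general substitutes lose a multiplicative constant [15], [16] or change the power of the entropy power [17], [18]. Similar results hold for $r<1$ under log-concavity [19]. These losses prevent the deduction of (1), which is an equality at a source. Inequality (15) keeps both the constant and the power, and modifies the functional.

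The analytic input for sufficiency is the classical inequality (11). Combining it with a comparison between Rényi entropies of different orders is the method of [15], [16], [18], and [19]. What Theorem 2 adds is that this one inequality accounts for every safe extensive entropy. The reason is Lemma 2: Young's inequality is an equality to first order at the Gaussian, and nearly Gaussian scalar sources realize a dense set of profile directions. For simultaneous separation, (14) replaces the route through superadditivity taken in [3], and leads to an exact condition.

Two cases of the inequalities in Theorem 4 were known. For Gaussian scale mixtures and $r\ge1$, they follow from the stronger concavity theorem of Eskenazis and Gavalakis [20]. For uniform variables and $r<1$, they are due to Chasapis, Gurushankar, and Tkocz [21]. The use of perspective functions to compare the integrals $\int p^s$ follows Fradelizi, Madiman, and Wang [22]. A dependence on sub- or super-Gaussianity was observed numerically in [5]. Taking a single nonzero weight in Lemma 3 recovers the bound used for deconvolution by Bercher and Vignat [23].

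Corollary 1 is a counterpart for BSS of the characterization of the Shannon and Hartley entropies by Aczél, Forte, and Ng [24], an analogy suggested in [6]. Lemma 1 adapts the large-deviation method of Aubrun and Nechita [25] to densities with Gaussian tails. Mu, Pomatto, Strack, and Tamuz [26] used large-sample comparison to represent additive divergences and entropies as Rényi mixtures. Theorem 1 follows their strategy under the weaker axiom (A3).

The classification has limits. It does not cover criteria such as the kurtosis or Fisher's information, which are not invariant under rearrangement of the density. The support measure is infinite on $\mathcal G$, and enters only through $\Delta_X(0)$ and the limit in Remark 1. Finally, the results concern global optima. They do not exclude local optima at mixing points, and they do not compare statistical efficiencies.

## VII. Conclusion

An extensive entropy is described by a convex set of measures on Rényi's exponents. Whether it is safe for all admissible sources, in any number, is decided by the stability of this set under the maps $T_\lambda$. A single exponent is stable only if it is 0 or 1, which explains the risk identified in [6]. An interval containing 1 is also stable, and this yields an exact EPI together with a safe way of choosing the exponent from the output. When the sources are known to be all strongly super-Gaussian or all strongly sub-Gaussian, any fixed finite positive exponent on the appropriate side of 1 suffices.

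## Appendix

### A. Proof of Lemma 1

Let $p$ and $q$ be the densities of $X$ and $Y$. We must show that, for all large $n$ and all real $\tau$,
$$\int\min(p^{\otimes n},e^{-n\tau})\ge\int\min(q^{\otimes n},e^{-n\tau}).\tag{16}$$

*Large $\tau$.* Since $\Delta_X(0)>\Delta_Y(0)$, (4) provides $\alpha>\alpha'>0$ and $C\ge1$ such that
$$p(x)\ge C^{-1}e^{-|x|^2/\alpha^2},\qquad q(x)\le Ce^{-|x|^2/\alpha'^2},$$
after a volume-preserving linear change of variables in each density. Such changes do not affect (16). Let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$. For $c\ge t>0$, integration over level sets gives
$$\int_{\mathbb R^k}\min(ce^{-|x|^2/\alpha^2},t)\,dx=t\,\omega_k\alpha^k\int_0^\infty\Big(\log\frac ct+s\Big)^{k/2}e^{-s}\,ds.$$
Apply this with $k=nd$, $t=e^{-n\tau}$, and $c=C^{\mp n}$. It proves (16) for every $n$ as soon as $\alpha^2(\tau-\log C)\ge\alpha'^2(\tau+\log C)$. This holds for all $\tau$ above some $\tau_0$ that does not depend on $n$.

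*The range $\tau\le\tau_0$.* Put $A_n=-n^{-1}\log p^{\otimes n}(X^n)$, and define $B_n$ in the same way from $Y$. The left side of (16) equals
$$E\min(1,e^{n(A_n-\tau)})=\int_0^\infty e^{-s}P(A_n\ge\tau-s/n)\,ds.$$
It is thus enough to show, for large $n$, that $P(A_n\ge\tau)\ge P(B_n\ge\tau)$ for all $\tau\le\tau_0$. This is trivial for $\tau\le H_\infty(X)$, since $A_n\ge H_\infty(X)$.

By compactness, choose $\eta>0$ with $H_r(X)\ge H_r(Y)+3\eta$ for all $r>0$. Cover the remaining bounded range of $\tau$ by a finite grid of mesh $\eta$. By monotonicity, it suffices to prove that, for each fixed $\tau$ and all large $n$,
$$P(A_n\ge\tau+\eta)\ge P(B_n\ge\tau).\tag{17}$$

The cumulant generating function of $-\log p(X)$ is $\theta H_{1-\theta}(X)$ for $\theta<1$, and is infinite otherwise. By Cramér's theorem for half-lines [27, Section 2.2], $-n^{-1}\log P(A_n\ge\tau)$ and $-n^{-1}\log P(A_n\le\tau)$ converge, respectively, to
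$$R_X^+(\tau)=\sup_{0\le\theta<1}\theta[\tau-H_{1-\theta}(X)],\qquad R_X^-(\tau)=\sup_{\theta\le0}\theta[\tau-H_{1-\theta}(X)].$$
Both functions are convex and vanish at $H_1(X)$. The first is finite everywhere and positive for $\tau>H_1(X)$. The second is finite for $\tau>H_\infty(X)$ and positive for $\tau<H_1(X)$. Each is therefore strictly monotone where it is finite and positive. The same facts hold for $Y$.

If $\tau>H_1(Y)$, then
$$R_X^+(\tau+\eta)\le R_Y^+(\tau-2\eta)<R_Y^+(\tau),$$
which proves (17).

If $\tau\le H_1(Y)$, we may assume $\tau+\eta>H_\infty(X)$, since otherwise the left side of (17) is 1. Then $H_\infty(Y)<\tau-\eta<H_1(Y)$, and
$$R_X^-(\tau+\eta)\ge R_Y^-(\tau-2\eta)>R_Y^-(\tau-\eta).$$
Hence $P(A_n\le\tau+\eta)\le P(B_n\le\tau-\eta)$ for large $n$. Taking complements proves (17). □

### B. Proof of Lemma 2

*Density.* Let a finite signed measure $\nu$ on $[0,\infty]$ annihilate $\mathcal V+\mathbb R$. Differentiate $\int\chi_b\,d\nu=0$ with respect to $b$, and put $s=(1-b)/b$. Since $1-bu=b(s+1/r)$, we obtain, for all $s>0$,
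$$0=\int_{(0,\infty]}(s+1/r)^{-3/2}\,d\nu(r)=\frac1{\Gamma(3/2)}\int_0^\infty e^{-st}\sqrt t\int_{(0,\infty]}e^{-t/r}\,d\nu(r)\,dt.$$
Two applications of the uniqueness theorem for Laplace transforms show that $\nu$ vanishes on $(0,\infty]$. It also annihilates constants, so $\nu=0$. Density follows from the Hahn–Banach theorem.

*Expansion.* Write $\phi_j=\sum_kc_{jk}\chi_{b_{jk}}$. Expanding the convolution, the density of $\mathbf{wS}$ is
$$p=\gamma\,(1+\epsilon g+\epsilon^2g_\epsilon),\qquad\gamma g=\sum_{j,k}c_{jk}\big(\gamma_{1-w_j^2b_{jk}}-\gamma\big).$$
Here $g$ and $g_\epsilon$ are linear combinations, with bounded coefficients, of a fixed finite set of functions $e^{-ax^2}$, $a\ge0$. Thus $\ell=\log(p/\gamma)$ is even and, uniformly in $x$,
$$\ell''=O(\epsilon),\qquad\ell-\tfrac12x\ell'=\epsilon h+O(\epsilon^2),$$
where $h=g-\frac12xg'$ is bounded.

Consider again
$$L(s)=\log\frac{\int p^s}{\int\gamma^s}=\log E\exp[s\,\ell(G/\sqrt s)].$$
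With $\rho_s=\exp\{s[\ell(G/\sqrt s)-\ell(0)]\}$, differentiation gives
$$L'(s)=\frac{E\big[\rho_s\,(\ell-\frac12x\ell')(G/\sqrt s)\big]}{E\rho_s}.$$
Since $\ell'(0)=0$, we have $|\log\rho_s|\le C\epsilon G^2$ with $C$ independent of $s$. Hence $E|\rho_s-1|=O(\epsilon)$, and
$$L'(s)=\epsilon\,E\,h(G/\sqrt s)+O(\epsilon^2)$$
uniformly in $s>0$. The profile at $r$ is the average of $-L'$ between 1 and $r$. It therefore equals $\epsilon\psi(r)+O(\epsilon^2)$ uniformly on $(0,\infty)$, for some $\psi$ that does not depend on $\epsilon$.

To identify $\psi$, fix $r\ne1$ and differentiate at $\epsilon=0$:
$$\psi(r)=-\frac1u\,\frac{\int\gamma^rg}{\int\gamma^r},\qquad\text{while}\qquad\frac{\int\gamma^{r-1}\gamma_{1-b}}{\int\gamma^r}=(1-bu)^{-1/2}.$$
So $\psi=\sum_{j,k}c_{jk}\chi_{w_j^2b_{jk}}$. The identity $\chi_{\lambda b}=\lambda\,\chi_b\circ T_\lambda$ now gives (7), which extends to $r=0,1,\infty$ by continuity. □

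## References

[1] P. Comon, "Independent component analysis, a new concept?," *Signal Process.*, vol. 36, pp. 287–314, 1994.

[2] P. J. Huber, "Projection pursuit," *Ann. Statist.*, vol. 13, pp. 435–475, 1985.

[3] D.-T. Pham, "Contrast functions for blind separation and deconvolution of sources," in *Proc. ICA*, San Diego, CA, 2001, pp. 37–42.

[4] K. E. Hild, D. Erdogmus, and J. Principe, "Blind source separation using Rényi's mutual information," *IEEE Signal Process. Lett.*, vol. 8, pp. 174–176, 2001.

[5] K. E. Hild, D. Erdogmus, and J. Principe, "An analysis of entropy estimators for blind source separation," *Signal Process.*, vol. 86, pp. 182–194, 2006.

[6] D.-T. Pham, F. Vrins, and M. Verleysen, "On the risk of using Rényi's entropy for blind source separation," *IEEE Trans. Signal Process.*, vol. 56, no. 10, pp. 4611–4620, 2008.

[7] W. Beckner, "Inequalities in Fourier analysis," *Ann. of Math.*, vol. 102, pp. 159–182, 1975.

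[8] H. J. Brascamp and E. H. Lieb, "Best constants in Young's inequality, its converse, and its generalization to more than three functions," *Adv. Math.*, vol. 20, pp. 151–173, 1976.

[9] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, pp. 1501–1518, 1991.

[10] F. Barthe, "Optimal Young's inequality and its converse: A simple proof," *Geom. Funct. Anal.*, vol. 8, pp. 234–242, 1998; arXiv:math/9704210.

[11] E. A. Carlen and A. Soffer, "Entropy production by block variable summation and central limit theorems," *Commun. Math. Phys.*, vol. 140, pp. 339–371, 1991.

[12] R. Sinkhorn, "A relationship between arbitrary positive matrices and doubly stochastic matrices," *Ann. Math. Statist.*, vol. 35, pp. 876–879, 1964.

[13] A. Benveniste, M. Goursat, and G. Ruget, "Robust identification of a nonminimum phase system: Blind adjustment of a linear equalizer in data communications," *IEEE Trans. Autom. Control*, vol. 25, pp. 385–399, 1980.

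[14] H. Wu and L. Yu, "Entropic isoperimetric and Cramér–Rao inequalities for Rényi–Fisher information," arXiv:2504.01837.

[15] S. G. Bobkov and G. P. Chistyakov, "Entropy power inequality for the Rényi entropy," *IEEE Trans. Inf. Theory*, vol. 61, pp. 708–714, 2015.

[16] E. Ram and I. Sason, "On Rényi entropy power inequalities," arXiv:1601.06555.

[17] S. Bobkov and A. Marsiglietti, "Variants of the entropy power inequality," arXiv:1609.04897.

[18] J. Li, "Rényi entropy power inequality and a reverse," arXiv:1704.02634.

[19] A. Marsiglietti and J. Melbourne, "On the entropy power inequality for the Rényi entropy of order [0,1]," arXiv:1710.00800.

[20] A. Eskenazis and L. Gavalakis, "On the entropy and information of Gaussian mixtures," arXiv:2308.15997.

[21] G. Chasapis, K. Gurushankar, and T. Tkocz, "Sharp bounds on $p$-norms for sums of independent uniform random variables, $0<p<1$," arXiv:2105.14079.

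[22] M. Fradelizi, M. Madiman, and L. Wang, "Optimal concentration of information content for log-concave densities," in *High Dimensional Probability VII*. Birkhäuser, 2016, pp. 45–60.

[23] J.-F. Bercher and C. Vignat, "A Rényi entropy convolution inequality with application," in *Proc. EUSIPCO*, Toulouse, France, 2002, vol. 2, pp. 111–114.

[24] J. Aczél, B. Forte, and C. T. Ng, "Why the Shannon and Hartley entropies are 'natural'," *Adv. Appl. Probab.*, vol. 6, pp. 131–146, 1974.

[25] G. Aubrun and I. Nechita, "Catalytic majorization and $\ell_p$ norms," *Commun. Math. Phys.*, vol. 278, pp. 133–144, 2008.

[26] X. Mu, L. Pomatto, P. Strack, and O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica*, vol. 89, pp. 475–506, 2021.

[27] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. New York: Springer, 1998.
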